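\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Gap}{\mathrm{Gap}}

\begin{document}
\title{A speed limit for informed MCMC in discrete spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In continuous spaces, Hamiltonian Monte Carlo lowers the cost of sampling in dimension $n$ from the $n^{1/3}$ gradient evaluations of Langevin schemes to $n^{1/4}$. We show that this improvement has no counterpart for informed samplers of binary variables. We consider all Markov chain algorithms that learn about the target by evaluating it on neighbourhoods of states and that leave every target invariant. They may make any number of adaptively placed evaluations per step, and need not be reversible or of Metropolis-Hastings form. On a smooth posterior with cubic log-density, every such algorithm changes at most $O(n^{2/3}(\log n)^{1/3})$ coordinates per evaluation. A locally-balanced scheme changes order $n^{2/3}$ coordinates per evaluation throughout a natural class of smooth targets. By this measure it is minimax optimal among all exact informed samplers, up to a logarithmic factor. For neighbourhoods of radius $r$ in an arbitrary finite space, our bound has exponent $2r/(2r+1)$, so no fixed radius gives a dimension-free exact sampler.
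\end{abstract}

\section{Introduction}
A Markov chain Monte Carlo (MCMC) algorithm approximates a distribution $\pi$ by running a chain that leaves $\pi$ invariant. Much of the appeal of the Metropolis-Hastings (MH) construction and its descendants is that invariance holds whatever the target. Regularity of $\pi$ matters only for how fast the chain moves. To move fast, the algorithm has to collect information about $\pi$. This paper asks how much movement a given amount of local information can buy when the state space is discrete.

\subsection{Langevin versus Hamiltonian schemes}
For smooth product targets on $\R^n$, random walk MH needs order $n$ target evaluations per effective sample \citep{RGG97}. The Metropolis-adjusted Langevin algorithm needs order $n^{1/3}$ gradient evaluations \citep{RR98}, and Hamiltonian Monte Carlo (HMC) needs order $n^{1/4}$ \citep{Beskos13}. The last rate extends, up to logarithms, to general targets that satisfy an isoperimetric inequality and have two regularity properties: a bounded Hessian, and a Hessian that is Lipschitz in Frobenius norm \citep{CGJ23}. Langevin schemes and HMC use the same kind of information. HMC gains by combining many gradients within one step.

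\subsection{Informed schemes in discrete spaces}
In a discrete space the role of the gradient is played by the values of $\pi$ at the neighbours of a state. \citet{Z20} introduced locally-balanced proposals as a way to use these values, and proved that they are asymptotically optimal among pointwise reweightings of a given base kernel. Later work developed gradient-based and multi-coordinate versions \citep{GWG21,ZLL22,RG22}. For independent binary variables, \citet{SDS22} showed that a tuned locally-balanced proposal flips order $n^{2/3}$ coordinates per step, which corresponds to the Langevin rate. Several discrete forms of HMC have also been proposed \citep{PP13,NDL20,BGZ26}.

These results leave open whether some entirely different use of the same information could do better, as HMC does in $\R^n$. The negative results we know of concern particular algorithms \citep{LST21}, or schemes that select one of several proposed candidates \citep{PZ24}. The latter work is the closest in spirit to ours. For unrestricted approximate samplers of well-conditioned continuous targets there are logarithmic lower bounds \citep{Chewi24}, and no bound polynomial in $n$ is possible \citep{OpenAI26}.

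We prove a polynomial bound for the whole class of exact informed samplers. Two properties define this class: the target is accessed through neighbourhood evaluations, and the kernel is invariant for every target. On the hypercube, no sampler in the class improves on the cost exponent $1/3$. This holds under the discrete versions of the regularity conditions that give HMC the exponent $1/4$. Conversely, a locally-balanced scheme attains the corresponding jump distance under those conditions.

\subsection{Paper structure}
Section \ref{sec:def} gives the heuristics and defines the class of samplers. Section \ref{sec:limit} states the main result, Theorem \ref{thm:limit}. Section \ref{sec:opt} shows that locally-balanced proposals attain the limit on the hypercube. Section \ref{sec:hmc} draws the consequences for mixing times and for discrete versions of HMC, and Section \ref{sec:disc} discusses limitations. All proofs are in the Appendix.

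\section{Exact informed samplers}\label{sec:def}
Let $\sX$ be a finite set. For $H:\sX\to\R$, write $\pi_H$ for the distribution proportional to $e^H$. When $\sX=\{-1,1\}^n$, we identify $H$ with its multilinear extension and write $x^i$ for $x$ with coordinate $i$ flipped. Then $H(x^i)-H(x)=-2x_i\partial_iH(x)$, so the probability ratios between $x$ and its neighbours carry the same information as $\nabla H(x)$. We use $|\cdot|$ for the Euclidean norm of a vector, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

\subsection{Heuristics: endpoints versus midpoints}\label{sec:heur}
To have a distant move from $x$ to $y$ accepted, a sampler must in effect predict $H(y)-H(x)$ from gradients, with an error of order one. Proposals built on the balancing function $\sqrt t$ use the trapezoidal prediction $\frac12\langle\nabla H(x)+\nabla H(y),y-x\rangle$, which is exact for quadratic $H$. Suppose that $H$ also has cubic terms $\theta_{ijl}x_ix_jx_l$, with independent centred coefficients of size $1/n$. If $x$ and $y$ differ on a set $D$ of $k$ coordinates, the prediction error is
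\[
4\sum_{\{i,j,l\}\subseteq D}\theta_{ijl}x_ix_jx_l .
\]
Its variance is of order $k^3/n^2$, which limits $k$ to order $n^{2/3}$.

In $\R^n$, one more gradient at the midpoint of $x$ and $y$ would remove this error by Simpson's rule. The hypercube has no midpoints, and gradients at vertices can miss a change of level altogether. For example, the majority function
\[
\tfrac12(u_1+u_2+u_3-u_1u_2u_3)
\]
has zero gradient at both $(1,1,1)$ and $(-1,-1,-1)$, but different values there.

A general sampler has many more options than this calculation allows for. It can evaluate many states, place them anywhere, use the values of $H$ as well as its gradients, and dispense with detailed balance. The next definition allows all of these.

\subsection{Definition and examples}
Suppose that each $x\in\sX$ has a neighbourhood $N(x)\subseteq\sX$, with $x\in N(x)$. An \emph{evaluation} at $z$ returns the values of $H$ on $N(z)$.

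\begin{defi}[Exact informed samplers]\label{def:sampler}
An \emph{informed sampler} is a measurable randomized algorithm that receives a state $x$, makes an almost surely finite sequence of adaptively chosen evaluations, and returns a state $y$. It has no other access to $H$, and its computation is otherwise unrestricted. It is \emph{exact} if its transition kernel $P_H$ leaves $\pi_H$ invariant for every $H:\sX\to\R$.
\end{defi}

Let $\Gamma$ be the set consisting of $x$, $y$ and the states at which evaluations were made. The cost of the step is $T=|\Gamma|$, which exceeds the number of evaluations by at most two.

Definition \ref{def:sampler} covers locally-balanced proposals, their multi-coordinate versions, the Hamming Ball sampler \citep{TY17}, multiple-try and delayed-rejection schemes, and all compositions and mixtures of these. It also covers chains with a momentum, or any other auxiliary variable whose stationary law given $x$ does not depend on $H$. Indeed, drawing that variable afresh does not change the law of one stationary step.

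To measure movement, fix $n\ge2$ binary features $\psi:\sX\to\{-1,1\}^n$. Let $d(x,y)$ be the Hamming distance between $\psi(x)$ and $\psi(y)$. We say that the neighbourhoods have \emph{radius} $r$ if $d(x,y)\le r$ whenever $y\in N(x)$.

\begin{ex}[Binary variables]\label{ex:cube}
Take $\sX=\{-1,1\}^n$, $\psi(x)=x$, and $N(x)$ the Hamming ball of radius $r$. For $r=1$, an evaluation returns $H(x)$ and $\nabla H(x)$.
\end{ex}

\begin{ex}[Categorical variables and permutations]\label{ex:perm}
On $\{1,\dots,K\}^n$ with single-site neighbourhoods, let $\psi_i(x)$ record whether $x_i\le K/2$. The radius is one. On permutations $\rho$ of $n$ items with transposition neighbourhoods, let $\psi_i(\rho)$ record whether $\rho(i)\le n/2$. The radius is two.
\end{ex}

\begin{defi}[Speed]
Let $X\sim\pi_H$, and let one step of an exact informed sampler lead from $X$ to $Y$ at cost $T$. The \emph{speed} of the sampler on $H$ is
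\[
S(H)=\frac{\E\,d(X,Y)}{\E\,T}.
\]
\end{defi}

\section{The speed limit}\label{sec:limit}
\subsection{Background on jump distances}
Since $4d(x,y)=|\psi(x)-\psi(y)|^2$, the speed is a multiple of the expected squared jump distance per unit cost. This is the usual criterion in optimal scaling. A bound on it also bounds the other common measures of efficiency, by the following standard argument. Here $\Gap(P)$ is the spectral gap and $\var(f,P)$ is the asymptotic variance of ergodic averages of $f$.

\begin{prop}\label{prop:jump}
Consider a stationary chain with marginal law $\pi$, possibly with auxiliary variables, and put $J=\E\,d(X_0,X_1)$. Suppose that under $\pi$ each $\psi_i$ takes each of its two values with probability at least $\kappa>0$.
\begin{enumerate}
\item[(a)] There is an initial law, with density at most $1/\kappa$ with respect to the stationary law, from which the chain needs at least $\kappa n/(4J)$ steps to come within total variation distance $1/4$ of $\pi$.
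\item[(b)] If the chain has a reversible kernel $P$ on $\sX$, then
\[
\Gap(P)\le\frac{J}{\kappa n},\qquad
1+\max_i\frac{\var(\psi_i,P)}{\var_\pi(\psi_i)}\ge\frac{2\kappa n}{J}.
\]
\end{enumerate}
\end{prop}

\subsection{A bound for all exact samplers}
Our targets are posterior distributions in a simple Gaussian model. Let $\pi_0$ be any strictly positive prior on $\sX$, and fix a signal strength $\beta\in(0,1]$. For each $A\subseteq\{1,\dots,n\}$ of odd size at most $2r+1$, define
\[
\Phi_A(x)=\sigma_A\prod_{i\in A}\psi_i(x),\qquad \sigma_A=\beta\,n^{-(|A|-1)/2}.
\]
Draw $X^*\sim\pi_0$ and observe $W=\Phi(X^*)+G$, where $G$ is an independent standard Gaussian vector. Since $|\Phi(x)|$ does not depend on $x$, the posterior is $\pi_{H_W}$ with
\begin{equation}\label{eq:model}
H_W(x)=\log\pi_0(x)+\langle W,\Phi(x)\rangle .
\end{equation}
On the hypercube with a uniform prior and $r=1$, this is the planted three-spin model with an external field.

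\begin{theorem}\label{thm:limit}
For each integer $r\ge1$ there is a constant $C_r$ with the following property. Take any finite space with neighbourhoods of radius $r$, any $\pi_0$ and $\beta$ as above, and any exact informed sampler. With probability at least $1-1/n$ over the data $W$,
\begin{equation}\label{eq:limit}
S(H_W)\le C_r\left(\frac{n^{2r}\log n}{\beta^2}\right)^{1/(2r+1)} .
\end{equation}
\end{theorem}

The sampler may be designed with full knowledge of $\pi_0$, $\psi$ and $\beta$. For fixed $\beta$, the limit is of order $n^{2/3}(\log n)^{1/3}$ for binary and categorical variables with single-site neighbourhoods. It is of order $n^{4/5}(\log n)^{1/5}$ for the permutations of Example \ref{ex:perm}.

The proof has two parts. The first is geometric. Given any $T$ evaluated states, we use majority functions to build a polynomial of degree $2r+1$ with small coefficients. It is constant on each evaluated neighbourhood, and much larger at $y$ than at $x$. On those neighbourhoods it coincides with a step function that can be described in $O(T\log n)$ bits.

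The second part is a change of measure. The sampler cannot tell whether the polynomial or the step function has been added to $H$, and it must be exact in both cases. We apply this fact once forwards from $x$ and once backwards from $y$. The data $W$ cancel between the two resulting inequalities, and what remains is a bound on $d(x,y)$.

\section{Minimax optimality of locally-balanced proposals}\label{sec:opt}
We now work on the hypercube, as in Example \ref{ex:cube}.

\subsection{Regular targets}
Let $\sR_n(L,B)$ be the class of functions $H$ such that, for all vertices $x$ and $y$,
\begin{gather}
\|\nabla^2H(x)\|\le L,\tag{R1}\\
\|\nabla^2H(x)-\nabla^2H(y)\|_F\le L|x-y|,\tag{R2}\\
\pi_H\big(\max_i|\partial_iH|>B\big)\le 1/n.\tag{R3}
\end{gather}
The first two conditions are those of \citet{CGJ23}, written for discrete derivatives. The third keeps the variables from being nearly frozen. Independent binary variables with probabilities bounded away from $0$ and $1$ satisfy all three with constants independent of $n$. So do Ising models with bounded degree, couplings and fields. The likelihood in \eqref{eq:model} preserves this regularity.

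\begin{prop}\label{prop:reg}
Suppose that $\log\pi_0$ satisfies (R1) and (R2) with constant $L_0$, and that $|\partial_i\log\pi_0|\le B_0$ everywhere. There is a constant $C'_r$ such that, with probability at least $1-3/n^2$,
\[
H_W\in\sR_n\big(L_0+C'_r\beta,\;B_0+C'_r\beta\sqrt{\log n}\big).
\]
\end{prop}

\subsection{A locally-balanced scheme that attains the limit}\label{sec:scheme}
Take $r=1$. Let $u_i(x)$ be $\frac12\log\{\pi(x^i)/\pi(x)\}$ truncated to the interval $[-B-4L,B+4L]$. Given $h>0$, let $Q(x,\cdot)$ flip the coordinates independently, with odds $he^{u_i(x)}$ for coordinate $i$. Apart from the truncation, this is the factorized proposal of \citet{ZLL22} with balancing function $\sqrt t$.

One step draws $z\sim Q(x,\cdot)$ and then $y\sim Q(z,\cdot)$. It accepts $y$ with probability
\[
\min\left\{1,\frac{f_z(y)}{f_z(x)}\right\},\qquad
f_z(x)=\frac{\pi(x)Q(x,z)}{Q(z,x)} .
\]
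The stationary probability of an accepted path $(x,z,y)$ is $Q(z,x)Q(z,y)\min\{f_z(x),f_z(y)\}$, which is symmetric in $x$ and $y$. The sampler is therefore exact, and $T\le3$. The use of an intermediate state follows \citet{TY17} and \citet{TP18}; see also \citet{RG22} and \citet{BS25}.

\begin{theorem}\label{thm:attain}
For each $L>0$ there are positive constants $c_L$, $c'_L$ and $C_L$ with the following property. If $B>0$, $n\ge C_Le^{3B}$ and $h=c_Le^{-B-4L}n^{-1/3}$, then the sampler above satisfies
\[
S(H)\ge c'_L\,e^{-2B}n^{2/3}\qquad\text{for all }H\in\sR_n(L,B).
\]
\end{theorem}

This exponent is the one found by \citet{SDS22} for product targets. The role of Theorem \ref{thm:attain} is to show that Theorem \ref{thm:limit} is sharp for $r=1$. With a uniform prior and fixed $\beta$, Proposition \ref{prop:reg} shows that the scheme has speed $n^{2/3-o(1)}$ on the posteriors \eqref{eq:model} themselves, with probability tending to one. For fixed $L$ and $B$ we obtain the following.

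\begin{theorem}\label{thm:minimax}
Fix $L,B>0$ and $r=1$. There are constants $c,C>0$ such that, for all large $n$,
\[
c\,n^{2/3}\;\le\;\sup\;\inf_{H\in\sR_n(L,B)}S(H)\;\le\;C\,(n\log n)^{2/3},
\]
where the supremum is over all exact informed samplers. The lower bound is attained by the locally-balanced scheme above.
\end{theorem}

\section{Connection to HMC and gradient-based MCMC}\label{sec:hmc}
Together with Proposition \ref{prop:jump}, the speed limit gives lower bounds on the cost of sampling.

\begin{cor}\label{cor:mix}
Fix $L,B>0$ and $r\ge1$. There are $c,\kappa>0$ such that the following holds for all large $n$. For every exact informed sampler on the hypercube with neighbourhoods of radius $r$, there is $H\in\sR_n(L,B)$ such that:
\begin{enumerate}
\item[(a)] the random-scan Gibbs sampler for $\pi_H$ has spectral gap at least $1/(2n)$;
\item[(b)] from some initial law with density at most $1/\kappa$, the number $m$ of steps that the given sampler needs to reach total variation distance $1/4$ satisfies
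\[
m\cdot\E\,T\ge c\left(\frac{n}{\log^2n}\right)^{1/(2r+1)},
\]
where $\E\,T$ is its stationary cost per step;
\item[(c)] if $P_H$ is reversible, the same bound holds with $m$ replaced by $1/\Gap(P_H)$ or by $1+\max_i\var(x_i,P_H)/\var_{\pi_H}(x_i)$.
\end{enumerate}
\end{cor}

Compare the case $r=1$ with Corollary 1 of \citet{CGJ23}. On $\R^n$, assume (R1), (R2) and a Cheeger constant bounded below. Metropolized HMC then reaches any fixed accuracy, from any initial law of bounded density, in $n^{1/4}$ gradient evaluations up to logarithms. On the hypercube, (R1), (R2) and a Gibbs sampler gap of the best possible order do not allow any exact informed sampler to go below $n^{1/3}$, up to logarithms.

The bound applies to the exact Hamiltonian schemes of \citet{PP13}, \citet{NDL20} and \citet{BGZ26}. It also applies to the MH-corrected schemes of \citet{GWG21}, \citet{ZLL22} and \citet{RG22} when they are run with the multilinear extension of $H$, whose gradient at a vertex is one evaluation. The bound concerns dimension only. It is compatible with the gains that momentum can bring on ill-conditioned targets \citep{BGZ26}.

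\section{Discussion and future work}\label{sec:disc}
For regular binary targets, we have identified the best speed that an exact sampler can obtain from single-site neighbourhood evaluations, up to a logarithmic factor. A locally-balanced scheme attains it. Theorem \ref{thm:attain} concerns jump distance, and we do not prove an upper bound on the mixing time of that scheme. For $r\ge2$ we prove only the limit \eqref{eq:limit}. It would be interesting to know whether higher-order balancing conditions attain it on the posteriors \eqref{eq:model}.

The hypotheses indicate where faster methods should be sought. One route is to use more than neighbourhood evaluations, such as the gradient of a relaxation at interior points, or the coefficients of the model. Another is to learn about the target across iterations or across chains. A third is to give up exactness, which our proof uses in an essential way. A mild relaxation is not enough: if $\pi_HP_H\le M\pi_H$ for all $H$, then the right side of Lemma \ref{lem:shift} becomes $\sqrt M$, and \eqref{eq:limit} holds with $\log(Mn)$ in place of $\log n$.

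\begin{thebibliography}{99}\small
\bibitem[Anari et al.(2024)]{AJKPV24} N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. \emph{SODA}, 2024. arXiv:2307.10466.
\bibitem[Bach and Saremi(2025)]{BS25} F. Bach and S. Saremi. Sampling binary data by denoising through score functions. \emph{ICML}, 2025.
\bibitem[Barboni et al.(2026)]{BGZ26} R. Barboni, S. Grazzi and G. Zanella. Hamiltonian dynamics for sampling on discrete spaces. arXiv:2608.17961, 2026.
\bibitem[Barron and Cover(1991)]{BC91} A. R. Barron and T. M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory}, 37, 1991.
\bibitem[Beskos et al.(2013)]{Beskos13} A. Beskos, N. Pillai, G. Roberts, J.-M. Sanz-Serna and A. Stuart. Optimal tuning of the hybrid Monte Carlo algorithm. \emph{Bernoulli}, 19, 2013.
\bibitem[Chen et al.(2023)]{CGJ23} Y. Chen, K. Gatmiry and M. Jiang. When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724.
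\bibitem[Chewi et al.(2024)]{Chewi24} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. \emph{J. ACM}, 71, 2024.
\bibitem[Dunagan and Vempala(2004)]{DV04} J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. \emph{J. Comput. System Sci.}, 68, 2004.
\bibitem[Grathwohl et al.(2021)]{GWG21} W. Grathwohl, K. Swersky, M. Hashemi, D. Duvenaud and C. Maddison. Oops I took a gradient: scalable sampling for discrete distributions. \emph{ICML}, 2021.
\bibitem[Lee et al.(2021)]{LST21} Y. T. Lee, R. Shen and K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. \emph{NeurIPS}, 2021.
\bibitem[Nishimura et al.(2020)]{NDL20} A. Nishimura, D. Dunson and J. Lu. Discontinuous Hamiltonian Monte Carlo for discrete parameters and discontinuous likelihoods. \emph{Biometrika}, 107, 2020.
\bibitem[OpenAI(2026)]{OpenAI26} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
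\bibitem[Pakman and Paninski(2013)]{PP13} A. Pakman and L. Paninski. Auxiliary-variable exact Hamiltonian Monte Carlo samplers for binary distributions. \emph{NeurIPS}, 2013.
\bibitem[Pozza and Zanella(2024)]{PZ24} F. Pozza and G. Zanella. On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174, 2024.
\bibitem[Rhodes and Gutmann(2022)]{RG22} B. Rhodes and M. Gutmann. Enhanced gradient-based MCMC in discrete spaces. \emph{Trans. Mach. Learn. Res.}, 2022.
\bibitem[Roberts et al.(1997)]{RGG97} G. O. Roberts, A. Gelman and W. R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. \emph{Ann. Appl. Probab.}, 7, 1997.
\bibitem[Roberts and Rosenthal(1998)]{RR98} G. O. Roberts and J. S. Rosenthal. Optimal scaling of discrete approximations to Langevin diffusions. \emph{J. R. Stat. Soc. B}, 60, 1998.
\bibitem[Sun et al.(2022)]{SDS22} H. Sun, H. Dai and D. Schuurmans. Optimal scaling for locally balanced proposals in discrete spaces. \emph{NeurIPS}, 2022.
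\bibitem[Titsias and Papaspiliopoulos(2018)]{TP18} M. K. Titsias and O. Papaspiliopoulos. Auxiliary gradient-based sampling algorithms. \emph{J. R. Stat. Soc. B}, 80, 2018.
\bibitem[Titsias and Yau(2017)]{TY17} M. K. Titsias and C. Yau. The Hamming ball sampler. \emph{J. Amer. Statist. Assoc.}, 112, 2017.
\bibitem[Tropp(2012)]{Tropp12} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem[Zanella(2020)]{Z20} G. Zanella. Informed proposals for local MCMC in discrete spaces. \emph{J. Amer. Statist. Assoc.}, 115, 2020. arXiv:1711.07424.
\bibitem[Zhang et al.(2022)]{ZLL22} R. Zhang, X. Liu and Q. Liu. A Langevin-like sampler for discrete distributions. \emph{ICML}, 2022.
\end{thebibliography}

\appendix
\section{Auxiliary lemmas and proofs}

\subsection{Proof of Proposition \ref{prop:jump}}
\begin{proof}
Choose $i$ with $\Prob(\psi_i(X_0)\ne\psi_i(X_1))\le J/n$. Let $A$ be the set on which $\psi_i$ takes its less likely value, so that $\kappa\le\pi(A)\le1/2$. Start from the stationary law conditioned on $A$. By a union bound, the chain leaves $A$ within $m$ steps with probability at most $mJ/(\kappa n)$. Its total variation distance from $\pi$ is then at least $1/2-mJ/(\kappa n)$, which gives (a).

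The Dirichlet form of $\psi_i$ is at most $2J/n$, and its variance is at least $2\kappa$. This gives the bound on the gap. It also shows that $1-\lambda$ has mean at most $J/(\kappa n)$ under the normalized spectral measure of $\psi_i$. The mean of $2/(1-\lambda)$ under that measure is $1+\var(\psi_i,P)/\var_\pi(\psi_i)$, so Jensen's inequality completes (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}
Put $p=2r+1$ and $N(\Gamma)=\bigcup_{z\in\Gamma}N(z)$. A \emph{record} is a triple $\tau=(x,\Gamma,y)$ with $x,y\in\Gamma\subseteq\sX$. Expectations refer to the following experiment: generate $W$ from the model, draw $X\sim\pi_{H_W}$, and run one step of the sampler to obtain $\tau=(X,\Gamma,Y)$. Note that $(X,W)$ has the same law as $(X^*,W)$.

We need three lemmas. The first is the only place where exactness is used. It combines Gaussian shifts with a weighted union bound of the kind used in minimum description length arguments \citep{BC91}.

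\begin{lemma}\label{lem:shift}
Let $\sF$ be a finite set of real functions on $\sX$, with positive weights $q(s)$ that sum to at most one. Suppose that each record $\tau$ is assigned a vector $a_\tau$ and a function $s_\tau\in\sF$ such that $s_\tau=\langle a_\tau,\Phi\rangle$ on $N(\Gamma)$. Then every exact informed sampler satisfies
\[
\E\Big[q(s_\tau)\exp\Big\{\tfrac12\langle a_\tau,\Phi(Y)-\Phi(X)\rangle-\tfrac12|a_\tau|^2\Big\}\Big]\le1 .
\]
\end{lemma}

\begin{proof}
Let $w_H(\tau)$ be the probability that the sampler, started at $x$ with target $H$, produces $(\Gamma,y)$. Define
\[
w^*_H(\tau)=e^{H(x)-H(y)}w_H(\tau).
\]
Both quantities depend on $H$ only through its restriction to $N(\Gamma)$. Indeed, if two targets agree there, a random seed that produces $(\Gamma,y)$ for one gives the same run for the other. For every $H$,
\begin{equation}\label{eq:sums}
\sum_{\Gamma,y}w_H(x,\Gamma,y)=1,\qquad \sum_{x,\Gamma}w^*_H(x,\Gamma,y)=1,
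\end{equation}
where the second identity is the invariance of $\pi_H$.

Let $\gamma$ be the standard Gaussian density. For fixed $W$, the function $x\mapsto\pi_0(x)\gamma(W-\Phi(x))$ is proportional to $e^{H_W(x)}$. The joint density of $(W,\tau)$ can therefore be written in two ways:
\begin{equation}\label{eq:joint}
\pi_0(x)\gamma(W-\Phi(x))\,w_{H_W}(\tau)=\pi_0(y)\gamma(W-\Phi(y))\,w^*_{H_W}(\tau).
\end{equation}

For each $s\in\sF$, the first identity in \eqref{eq:sums} gives
\[
\sum_\tau\int\pi_0(x)\gamma(W-\Phi(x))\,w_{H_W+s}(\tau)\,dW=1 .
\]
Multiply by $q(s)$, sum over $s$, and for each $\tau$ keep only the term $s=s_\tau$. The functions $H_W+s_\tau$ and $H_{W+a_\tau}$ agree on $N(\Gamma)$, so $w_{H_W+s_\tau}(\tau)=w_{H_{W+a_\tau}}(\tau)$. Translating $W$ by $a_\tau$ in each integral and using \eqref{eq:joint}, we get
\begin{equation}\label{eq:fwd}
\E\Big[q(s_\tau)\exp\big\{\langle a_\tau,W-\Phi(X)\rangle-\tfrac12|a_\tau|^2\big\}\Big]\le1 .
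\end{equation}
Likewise, the second identity in \eqref{eq:sums} gives
\[
\sum_\tau\int\pi_0(y)\gamma(W-\Phi(y))\,w^*_{H_W-s}(\tau)\,dW=1,
\]
and the same steps yield
\begin{equation}\label{eq:bwd}
\E\Big[q(s_\tau)\exp\big\{-\langle a_\tau,W-\Phi(Y)\rangle-\tfrac12|a_\tau|^2\big\}\Big]\le1 .
\end{equation}
The random variable in the lemma is the geometric mean of those in \eqref{eq:fwd} and \eqref{eq:bwd}. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

The second lemma says that a constant fraction of the coordinates of a few sign vectors can be recovered, linearly and stably, from each of $p$ disjoint sets of coordinates. Its first step is a version of the outlier removal argument of \citet{DV04}.

\begin{lemma}\label{lem:recover}
There is a constant $K_p\ge3$ with the following property. Let $D$ be a set of size $k\le n$, and let $\xi^1,\dots,\xi^T\in\{-1,1\}^D$, where $k\ge K_pT\log^2n$. Then there are a set $I\subseteq D$ with $|I|\ge k/4$, disjoint sets $D_1,\dots,D_p\subseteq D$, and matrices $R_j\in\R^{I\times D_j}$ such that, for all $j$ and $t$,
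\[
R_j\xi^t_{D_j}=\xi^t_I,\qquad \|R_jR_j^\top\|\le2p,\qquad \max_{i\in I}(R_jR_j^\top)_{ii}\le\frac{8pT}{k}.
\]
\end{lemma}

\begin{proof}
For $D'\subseteq D$, let $U(D')\subseteq\R^{D'}$ be the span of the restrictions $\xi^t_{D'}$. The \emph{leverage} $\ell_i$ of $i\in D'$ is the squared length of the projection of the basis vector $e_i$ onto $U(D')$. Let $g(D')$ be the Gram determinant of a basis of the lattice $\Lambda(D')=U(D')\cap\Z^{D'}$, taken to be $1$ for the zero lattice. It is a positive integer. A maximal independent subset of the $\xi^t$ generates a full-rank sublattice of $\Lambda(D)$, so $g(D)\le k^T$ by Hadamard's inequality.

Put $\theta=1/(8p\log(2pn))$. Starting from $D'=D$, delete coordinates of leverage greater than $\theta$ one at a time, recomputing the leverages after each deletion. There are two cases.
\begin{itemize}
\item If $\ell_i<1$, deleting coordinate $i$ is injective on $U(D')$ and multiplies squared volumes by $1-\ell_i$. It maps $\Lambda(D')$ to a full-rank sublattice of $\Lambda(D'\setminus\{i\})$. Hence $g$ is multiplied by at most $1-\theta$.
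\item If $\ell_i=1$, then $e_i\in U(D')$, and $\Lambda(D')$ is the orthogonal sum of $\Z e_i$ and $\Lambda(D'\setminus\{i\})$. Hence $g$ is unchanged and the dimension drops by one.
\end{itemize}
There are thus at most $T\theta^{-1}\log k+T$ deletions, which is at most $k/2$ if $K_p$ is large enough. We end with $|D'|\ge k/2$ and all leverages at most $\theta$.

Let the columns of $V$ be an orthonormal basis of $U(D')$, and let $v_i^\top$ be the rows of $V$. Then $\sum_iv_iv_i^\top=\mathrm{Id}$ and $|v_i|^2=\ell_i\le\theta$. Assign each $i\in D'$ independently and uniformly to one of $D_1,\dots,D_p$, and put $\Sigma_j=\sum_{i\in D_j}v_iv_i^\top$.

We use the matrix Chernoff bound \citep{Tropp12}. It states that a sum of independent positive semidefinite $m\times m$ matrices of norm at most $\theta$, with mean $\mu\,\mathrm{Id}$, has an eigenvalue below $\mu/2$ with probability at most $me^{-\mu/(8\theta)}$. Here $\mu=1/p$ and $m\le n$, so this probability is at most $1/(2p)$. Some assignment therefore has $\Sigma_j\succeq\mathrm{Id}/(2p)$ for every $j$. Fix it.

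Let $I=\{i\in D':|v_i|^2\le4T/k\}$. Since $\sum_i|v_i|^2\le T$, we have $|I|\ge k/4$. Using subscripts to select rows of $V$, set $R_j=V_I\Sigma_j^{-1}V_{D_j}^\top$. For every coefficient vector $c$ we have $R_jV_{D_j}c=V_Ic$, which gives the first claim. The other two follow from
\[
R_jR_j^\top=V_I\Sigma_j^{-1}V_I^\top\preceq2p\,V_IV_I^\top.\qedhere
\]
\end{proof}

For a record $\tau=(x,\Gamma,y)$, write $k=d(x,y)$ and $T=|\Gamma|$. Call $\tau$ \emph{long} if $k\ge K_pT\log^2n$. In that case $T\le k\le n$.

A \emph{$T$-tree} is a binary decision tree with at most $T$ leaves, whose internal nodes test features $\psi_i$ and whose leaves carry integers in $[-n,n]$. Let $\mathcal M_T$ be the set of functions on $\sX$ that are medians of $p$ such trees. A $T$-tree is determined by the list of its nodes in preorder, a word of length at most $2T-1$ over $3n+1$ symbols. Hence
\begin{equation}\label{eq:count}
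|\mathcal M_T|\le(4n)^{2pT}.
\end{equation}

\begin{lemma}\label{lem:plateau}
For every long record there is a vector $b$ such that $\varphi=\langle b,\Phi\rangle$ agrees on $N(\Gamma)$ with an element of $\mathcal M_T$, and
\[
\varphi(y)-\varphi(x)\ge\frac k2,\qquad
|b|^2\le\frac{2pk}{\beta^2}\left(\frac{8pTn}{k}\right)^{2r}.
\]
\end{lemma}

\begin{proof}
Let $D=\{i:\psi_i(x)\ne\psi_i(y)\}$, and apply Lemma \ref{lem:recover} to the vectors $\psi(z)_D$, $z\in\Gamma$. Write the multilinear extension of the majority of $p$ signs as
\[
\mathrm{Maj}(u)=\sum_{J\subseteq\{1,\dots,p\}}m_J\prod_{j\in J}u_j .
\]
Only sets $J$ of odd size occur, because majority is an odd function. By Parseval's identity, $\sum_Jm_J^2=1$.

Suppose that $r+1$ arguments of $\mathrm{Maj}$ equal the same sign $\epsilon$. As a function of the other $r$ arguments, $\mathrm{Maj}$ is then multilinear and equals $\epsilon$ at every vertex. It therefore equals $\epsilon$ for \emph{all real values} of those arguments.

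Put $\eta=\psi(y)_I$ and define
\[
\varphi(z)=\sum_{i\in I}\eta_i\,\mathrm{Maj}\Big((R_1\psi(z)_{D_1})_i,\dots,(R_p\psi(z)_{D_p})_i\Big).
\]

\emph{Values on $N(\Gamma)$.} Let $z\in\Gamma$ and $z'\in N(z)$. The vectors $\psi(z')$ and $\psi(z)$ differ in at most $r$ places, so they agree on at least $r+1$ of the sets $D_j$. For those $j$ we have $R_j\psi(z')_{D_j}=\psi(z)_I$. Thus
\begin{equation}\label{eq:flat}
\varphi(z')=\varphi(z)=\langle\eta,\psi(z)_I\rangle .
\end{equation}
In particular $\varphi(y)-\varphi(x)=2|I|\ge k/2$.

\emph{Trees.} Fix $j$. For $z\in\Gamma$, the value \eqref{eq:flat} is an integer in $[-n,n]$, and it is determined by $\psi(z)_{D_j}$. The distinct strings $\psi(z)_{D_j}$ can be separated by a tree with at most $T$ leaves, by splitting repeatedly on a coordinate where they are not all equal. This gives a $T$-tree that tests only features in $D_j$ and equals $\varphi$ on $\Gamma$. At $z'\in N(z)$, at least $r+1$ of these $p$ trees return $\varphi(z)$. So does their median, which therefore agrees with $\varphi$ on $N(\Gamma)$.

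\emph{Coefficients.} We have $\varphi=\sum_Jm_J\varphi_J$, where
\[
\varphi_J=\sum_{i\in I}\eta_i\prod_{j\in J}(R_j\psi_{D_j})_i .
\]
Each monomial of $\varphi_J$ contains exactly one feature from each $D_j$ with $j\in J$. Since the $D_j$ are disjoint, these monomials are multilinear of odd degree $|J|\le p$, and different sets $J$ give different monomials. The squared coefficients of $\varphi_J$ sum to
\[
\sum_{i,i'\in I}\eta_i\eta_{i'}\prod_{j\in J}(R_jR_j^\top)_{ii'}
\le 2pk\left(\frac{8pT}{k}\right)^{|J|-1}.
\]
Here we used $|\eta|^2\le k$ and Schur's inequality $\|M\circ M'\|\le(\max_iM_{ii})\|M'\|$ for the entrywise product of positive semidefinite matrices.

Let $b_A$ be the coefficient of $\prod_{i\in A}\psi_i$ in $\varphi$, divided by $\sigma_A$. Then $\varphi=\langle b,\Phi\rangle$ and
\[
|b|^2\le\frac{2pk}{\beta^2}\sum_Jm_J^2\left(\frac{8pTn}{k}\right)^{|J|-1}.
\]
The claim follows because $8pTn/k\ge1$ and $|J|-1\le2r$.
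\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Below, $C$ denotes constants that depend only on $r$. For $1\le k,T\le n$, put
\[
\lambda_{k,T}=\frac{\beta^2}{8p}\left(\frac{k}{8pTn}\right)^{2r}.
\]
Let $\sF$ consist of the zero function and all functions in the sets $\lambda_{k,T}\mathcal M_T$. Give weight $1/2$ to the zero function. For each pair $(k,T)$, spread weight $1/(2n^2)$ uniformly over $\lambda_{k,T}\mathcal M_T$. Add the weights if a function occurs more than once.

For a record that is not long, take $a_\tau=0$ and $s_\tau=0$. For a long record, let $a_\tau$ and $s_\tau$ be $\lambda_{k,T}$ times the vector and the median given by Lemma \ref{lem:plateau}. By \eqref{eq:count}, in both cases
\[
\log(1/q(s_\tau))\le CT\log n .
\]
For a long record $\lambda_{k,T}|b|^2\le k/4$, and so
\[
\langle a_\tau,\Phi(y)-\Phi(x)\rangle-|a_\tau|^2\ge\frac{\lambda_{k,T}\,k}{4}
\ge\frac{\beta^2}{Cn^{2r}}\,\frac{k^p}{T^{p-1}} .
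\]

Let $\sE$ be any event determined by $W$ with $\Prob(\sE)\ge1/n$. Conditionally on $\sE$, the expectation in Lemma \ref{lem:shift} is at most $n$. Jensen's inequality and $T\ge1$ then give
\[
\E\Big[\frac{k^p}{T^{p-1}}\one_{\mathrm{long}}\,\Big|\,\sE\Big]
\le\frac{Cn^{2r}\log n}{\beta^2}\,\E[T\mid\sE].
\]
By H\"older's inequality,
\[
\E[k\one_{\mathrm{long}}\mid\sE]
\le\E\Big[\frac{k^p}{T^{p-1}}\one_{\mathrm{long}}\,\Big|\,\sE\Big]^{1/p}\E[T\mid\sE]^{1-1/p}
\le\Big(\frac{Cn^{2r}\log n}{\beta^2}\Big)^{1/p}\E[T\mid\sE].
\]
The other records have $k\le K_pT\log^2n$. Since $r\ge1$ and $\beta\le1$, their contribution satisfies a bound of the same form.

We have shown that $\E[k\mid\sE]\le\bar S\,\E[T\mid\sE]$, where $\bar S$ is the right side of \eqref{eq:limit} for a constant $C_r$ that does not depend on $\sE$. On the event $\{S(H_W)>\bar S\}$ we have $\E[k\mid W]>\bar S\,\E[T\mid W]$. This event must therefore have probability less than $1/n$.
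\end{proof}

\subsection{Proof of Proposition \ref{prop:reg}}
\begin{proof}
Write $x_A=\prod_{i\in A}x_i$. Conditionally on $X^*$, decompose $H_W=\log\pi_0+H_1+H_2$ with
\[
H_1(x)=\sum_A\sigma_A^2X^*_Ax_A,\qquad H_2(x)=\sum_A\sigma_AG_Ax_A.
\]
A given set $A_0$ of size $j\ge1$ is contained in at most $n^{l-j}/(l-j)!$ sets of size $l$. Summing over odd $l$ gives
\begin{equation}\label{eq:sig}
\sum_{A\supseteq A_0}\sigma_A^2\le2\beta^2n^{1-j}.
\end{equation}
The entries of $\nabla^2H_1$ are thus at most $2\beta^2/n$ in absolute value, and $\|\nabla^2H_1\|_F\le2\beta^2$. Distinct vertices are at distance at least $2$, so $H_1$ satisfies (R1) and (R2) with constant $2\beta^2$.

For any matrix $M$ and vertex $x$, the Cauchy--Schwarz inequality and \eqref{eq:sig} give
\begin{equation}\label{eq:weakvar}
\var\,\langle M,\nabla^2H_2(x)\rangle\le p^2\sum_{i\ne j}M_{ij}^2\sum_{A\ni i,j}\sigma_A^2
\le\frac{2p^2\beta^2}{n}\|M\|_F^2 .
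\end{equation}
Take $M=uu^\top$, with $u$ in a $1/4$-net of the unit sphere of size at most $9^n$. A Gaussian tail bound and a union bound over $u$ and $x$ give $\max_x\|\nabla^2H_2(x)\|\le C\beta$ outside an event of probability $1/(2n^2)$. Here $C$ depends only on $r$.

By \eqref{eq:sig} with $j=3$, each entry of $\nabla^2H_2(x)-\nabla^2H_2(y)$ has variance at most $8\beta^2d(x,y)/n^2$. The Frobenius norm of this difference therefore has mean at most $\sqrt2\beta|x-y|$. By \eqref{eq:weakvar}, that norm is a Lipschitz function of $G$ with constant at most $3p\beta/\sqrt n$. Gaussian concentration and a union bound over the $4^n$ pairs give (R2) for $H_2$ with constant $C\beta$, outside an event of probability $1/(2n^2)$.

Finally, given $X^*$, the variable $\partial_i(H_1+H_2)(X^*)$ is Gaussian. By \eqref{eq:sig}, its variance and the absolute value of its mean are both at most $2\beta^2$. Hence
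\[
\Prob\Big(\max_i|\partial_iH_W(X^*)|>B_0+2\beta^2+4\beta\sqrt{\log n}\Big)\le2n^{-3}.
\]
The law of $X^*$ given $W$ is $\pi_{H_W}$. Markov's inequality therefore gives (R3) outside an event of probability $2/n^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:attain}}
Put $B'=B+4L$ and $\varepsilon=he^{B'}=c_Ln^{-1/3}$, with $c_L\le1/2$. Every flip probability under $Q$ is at most $\varepsilon$. Let $x\sim\pi$ and $z\sim Q(x,\cdot)$. Write $\nu_z$ for the law of $x$ given $z$, and put $\mu_z=Q(z,\cdot)$. The main step is to show that these two laws are close. Here $C$ denotes constants that depend only on $L$.

\begin{lemma}\label{lem:tv}
If $H\in\sR_n(L,B)$, then $\E\|\nu_z-\mu_z\|_{TV}^2\le2\varepsilon+C\varepsilon^3n$.
\end{lemma}

\begin{proof}
Fix $z$ and let $f=\nu_z/\mu_z$, which is proportional to $f_z$. Put $\Delta_j=\log f(x^j)-\log f(x)$. Le Cam's inequality gives
\[
\|\nu_z-\mu_z\|_{TV}^2\le1-\Big(\sum_x\sqrt{\nu_z(x)\mu_z(x)}\Big)^2=\var_{\mu_z}(\sqrt f).
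\]
We apply the Efron--Stein inequality to the product measure $\mu_z$, together with the bound
\[
\big(\sqrt{f(x)}-\sqrt{f(x^j)}\big)^2\le\big(f(x)+f(x^j)\big)(1\wedge\Delta_j^2).
\]
This gives
\[
\var_{\mu_z}(\sqrt f)\le\sum_j\sum_x\nu_z(x)\,\frac{\mu_z(x^j)}{\mu_z(x)+\mu_z(x^j)}\,(1\wedge\Delta_j^2).
\]
The fraction is at most $\varepsilon$ when $x_j=z_j$, and at most one otherwise. Averaging over $z$,
\begin{equation}\label{eq:es}
\E\|\nu_z-\mu_z\|_{TV}^2\le\sum_j\E\big[(\varepsilon+\one\{z_j\ne x_j\})(1\wedge\Delta_j^2)\big].
\end{equation}

Call $x$ \emph{good} if $\max_i|\partial_iH(x)|\le B$. By (R3), the other states contribute at most $2\varepsilon$ to \eqref{eq:es}. From now on we condition on a good $x$.

By (R1), no truncation occurs at $x$ or at any $x^j$. Let $\tilde g(z)$ be $\nabla H(z)$ with its entries truncated to $[-B',B']$, and let $Z(x)=\prod_i(1+he^{u_i(x)})$. At $x$ and its neighbours, up to a term that depends only on $z$,
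\[
\log f(x)=H(x)+\tfrac12\langle\nabla H(x)+\tilde g(z),z-x\rangle-\log Z(x).
\]
The first two terms are multilinear in $x$. Writing $\ell=\nabla^2H(x)(z-x)$, we obtain
\begin{equation}\label{eq:delta}
\Delta_j=x_j\big(\tilde g_j(z)-\partial_jH(x)-\ell_j\big)-\log\frac{Z(x^j)}{Z(x)} .
\end{equation}
This does not depend on $z_j$, so it is independent of $\one\{z_j\ne x_j\}$. It is therefore enough to prove
\begin{equation}\label{eq:goal}
\sum_j\E[1\wedge\Delta_j^2]\le C\varepsilon^2n .
\end{equation}

\emph{The gradient term.} Define
\[
\delta=\E[z-x],\qquad \bar\ell=\nabla^2H(x)\delta,\qquad \rho=\nabla H(z)-\nabla H(x)-\ell.
\]
Then $|\delta|^2\le4\varepsilon^2n$ and $|\bar\ell|\le L|\delta|$. By multilinearity, $\E\rho=\nabla H(x+\delta)-\nabla H(x)-\bar\ell$. The Hessian at a point of $[-1,1]^n$ is an average of Hessians at vertices, so (R1) gives $|\E\rho|\le2L|\delta|$. By the Efron--Stein inequality and (R2),
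\[
\E|\rho-\E\rho|^2\le4\varepsilon\,\E\|\nabla^2H(z)-\nabla^2H(x)\|_F^2\le16L^2\varepsilon^2n .
\]
Thus $\E|\rho|^2+|\bar\ell|^2\le C\varepsilon^2n$.

To control the truncation, write $\ell_j-\bar\ell_j=\sum_ic_i(\chi_i-\E\chi_i)$. Here the $\chi_i$ are the independent flip indicators, and $\sum_ic_i^2\le4L^2$. For real $t$,
\[
\log\E\,e^{t(\ell_j-\bar\ell_j)}\le\varepsilon\sum_i\big(e^{|tc_i|}-1-|tc_i|\big)\le\varepsilon e^{2L|t|}.
\]
Choosing $e^{2L|t|}=1/\varepsilon$ gives $\Prob(|\ell_j-\bar\ell_j|>4L)\le2e\varepsilon^2$.

Outside this event, the number $\omega=\partial_jH(x)+\ell_j-\bar\ell_j$ lies in $[-B',B']$. Then $\tilde g_j(z)$ lies between $\omega$ and $\partial_jH(z)=\omega+\bar\ell_j+\rho_j$, and so
\[
|\tilde g_j(z)-\partial_jH(x)-\ell_j|\le|\rho_j|+|\bar\ell_j| .
\]
The first term in \eqref{eq:delta} therefore contributes at most $C\varepsilon^2n$ to \eqref{eq:goal}.

\emph{The normalizing constants.} Let $\zeta(u)=\log(1+he^u)$. For $u\le B'$, each of $\zeta$, $\zeta'$ and $\zeta''$ lies in $[0,\varepsilon]$. For $i\ne j$ we have $u_i(x^j)=u_i(x)+2x_ix_j\partial_i\partial_jH(x)$. Put $v_i=x_i\zeta'(u_i(x))$. Taylor's formula for the terms $i\ne j$, and the bound $\varepsilon$ for the term $i=j$, give
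\[
\Big|\log\frac{Z(x^j)}{Z(x)}-2x_j(\nabla^2H(x)v)_j\Big|\le\varepsilon(1+2L^2).
\]
Since $|v|^2\le\varepsilon^2n$, (R1) yields $\sum_j\log^2\{Z(x^j)/Z(x)\}\le C\varepsilon^2n$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:attain}]
Choose $c_L$ so that the bound in Lemma \ref{lem:tv} is at most $1/100$. Given $z$, the acceptance probability is
\[
\sum_{x,y}\min\{\nu_z(x)\mu_z(y),\nu_z(y)\mu_z(x)\}\ge\big(1-\|\nu_z-\mu_z\|_{TV}\big)^2 .
\]
The proposal is therefore accepted with overall probability at least $4/5$.

Let $x$ be good. The first stage flips the coordinates independently, each with probability at least $he^{-B}/2$. Given $z$, the second stage leaves them unchanged independently, each with probability at least $1/2$. The distance from $x$ to the proposal $y$ thus stochastically dominates a binomial variable with mean
\[
m_0=\tfrac14nhe^{-B}=\tfrac14c_Le^{-4L}e^{-2B}n^{2/3}.
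\]
If $C_L$ is large enough, then $n\ge10$ and $m_0\ge20$. The state $x$ is good with probability at least $9/10$. Given a good $x$, Chebyshev's inequality gives $d(x,y)\ge m_0/2$ with probability at least $4/5$.

A move of length at least $m_0/2$ is therefore accepted with probability at least $1-\frac15-\frac1{10}-\frac15=\frac12$. Since $T\le3$, we conclude that $S(H)\ge m_0/12$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:minimax} and Corollary \ref{cor:mix}}
\begin{proof}
The lower bound in Theorem \ref{thm:minimax} is Theorem \ref{thm:attain}.

For the other claims, fix an exact sampler with neighbourhoods of radius $r$. Take $\pi_0$ uniform and $\beta=B/(C'_r\sqrt{\log n})$. For large $n$ we have $\beta\le1$, and the conclusions of Theorem \ref{thm:limit} and Proposition \ref{prop:reg} hold together with positive probability. Hence there is a target
\[
H\in\sR_n\big(B/\sqrt{\log n},\,B\big)\subseteq\sR_n(L,B)
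\quad\text{with}\quad
S(H)\le C\,(n^{2r}\log^2n)^{1/(2r+1)} .
\]
For $r=1$ this is the upper bound in Theorem \ref{thm:minimax}.

Theorem 2 of \citet{AJKPV24} gives absolute constants $c_0,C_0>0$ with the following property. If $\alpha=\max_x\|\nabla^2H(x)\|\le c_0$, then the random-scan Gibbs sampler has spectral gap at least $1/((1+C_0\alpha)n)$. Here $\alpha\le B/\sqrt{\log n}$, so part (a) of the corollary holds for large $n$.

By (R3), each coordinate takes each sign with probability at least $\kappa=\frac12(1+e^{2B})^{-1}$. Parts (b) and (c) now follow from Proposition \ref{prop:jump} with $J=S(H)\,\E\,T$.
\end{proof}

\end{document}
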